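\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Scheduling smoothed VBR video streams with few rate increases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of displacing $m$ pre-smoothed VBR streams in time so that they fit in a channel of bandwidth $B$ and the total transmission is as short as possible. The problem is known to be hard to approximate for streams whose rate rises and falls very often. Smoothing algorithms can minimize the number of rate increases, and we ask whether a small number of increases makes scheduling easier. For streams with no rate increase we give a polynomial-time $O(\log^3 m)$-approximation algorithm, for any $B$ written in binary. With a single increase per stream, and $B$ again in binary, approximation within $m^{1-\epsilon}$ is NP-hard for every $\epsilon>0$. Sending such streams one after another is therefore essentially the best that can be guaranteed. We also prove that no constant factor is achievable, unless $\mathrm{P}=\mathrm{NP}$, when $B=m$ and every stream has only eleven constant-rate segments, of heights $0$, $1$ and $B$. For these streams a factor of $2^{(\log m)^{1-\epsilon}}$ is also impossible, unless NP has quasi-polynomial time algorithms.
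\end{abstract}

\section{Introduction}
\label{sec:introduction}

The bit rate of compressed video varies widely over time. When a video is stored in advance, the server can reduce this variation by sending data to the client buffer ahead of playback. The result of such work-ahead smoothing is an envelope made of constant-rate segments, called \emph{peaks}. A standard measure of its quality is the number of \emph{rate increases}, since these are the moments at which the network must find additional bandwidth. Critical bandwidth allocation minimizes this number for a given buffer size~\cite{FJS97}. With an unlimited buffer no increase is needed, because the server can follow the least concave majorant of the cumulative playback curve.

Tryfonas, Papamichail, Mehler and Skiena~\cite{TPMS08} considered admitting such envelopes to a channel by delaying their starts. They showed that for $m$ streams this problem, {\sc Multiple Stream Scheduling} (\emph{m-SS}), has no constant-factor approximation. Their reduction from {\sc Vertex Color} passes through binary strings, and uses \emph{self-aligning} strings that overlap either completely or hardly at all. Each resulting stream has on the order of $m^4$ rate increases. Packing binary strings is also known as sparse matrix compression~\cite[SR13]{GJ79}. For that problem Jug\'e et al.~\cite{JKL26} recently analyzed the greedy algorithm, and proved that exact minimization of the length is NP-hard with two 1's per string.

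The positive results that we know of concern special shapes. Streams with a single peak are jobs sharing one resource, and list scheduling approximates them within a constant~\cite{GG75}. Envelopes with no increase are, after reversing time, jobs whose memory use grows until they end. Such jobs have been studied for language-model serving. Constant factors are known for total completion time when all jobs grow linearly at the same speed~\cite{WYZ25}, and for makespan and other objectives when all jobs are identical~\cite{Wu26}. Triangle scheduling~\cite{DHK18} is a related problem, with one shape at different sizes and only pairwise conflicts.

The question addressed in this paper is how the approximability of \emph{m-SS} depends on the number of rate increases per stream. We have not found it in the literature. The usual lower bounds on the schedule length do not answer it, even when there is no increase. For example, let $B=m$, and let every stream have rate $B$ for one time unit and rate $1$ for the next $m-1$. Each stream has length $m$, and the total area divided by $B$ is below $2m$. Yet no stream can start while another is running, so the optimum is $m^2$.

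We show that the transition from polylogarithmic to nearly linear ratios occurs at the first increase. For arbitrary streams with no increase we approximate the total length within $O(\log^3 m)$. With one increase per stream, approximation within $m^{1-\epsilon}$ is NP-hard, while the ratio $m$ is trivial. The exponent is inherited from {\sc Vertex Color}; what is new is that one increase suffices both to align the streams and to encode an arbitrary graph. This reduction uses a bandwidth of $O(m\log m)$ bits and up to $m+1$ peaks per stream. We therefore give a second reduction, with polynomially bounded numbers, eleven peaks and five increases per stream. It excludes every constant factor unless $\mathrm P=\mathrm{NP}$, and the factor $2^{(\log m)^{1-\epsilon}}$ unless NP has quasi-polynomial time algorithms. Both reductions use peaks that take all or nearly all of the channel.

Section~\ref{sec:monotone} defines the problem and presents the algorithm for streams with no rate increase. Section~\ref{sec:hardness} contains the two reductions. Section~\ref{sec:conclusions} summarizes the results and lists the cases left open. The Appendix constructs the graphs needed for the second reduction.

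\section{Scheduling streams with no rate increase}
\label{sec:monotone}

\subsection{Formal definition}

An instance of \emph{m-SS} consists of an integer bandwidth $B$ and $m\ge2$ streams. Stream $i$ is a list of peaks. These are half-open intervals with integer endpoints that partition $[0,L_i)$, each with an integer height between $0$ and $B$. All numbers are written in binary. We write $f_i(t)$ for the height at time $t$, and put $f_i(t)=0$ outside $[0,L_i)$. A \emph{rate increase} is a peak that is higher than the preceding peak. A stream with no rate increase is \emph{monotone}. Logarithms are to base $2$.

A \emph{schedule} gives each stream a displacement $x_i\ge0$. It is \emph{feasible} if $\sum_i f_i(t-x_i)\le B$ for all $t$. Its \emph{length} is $\max_i(x_i+L_i)$, and $\OPT$ is the least length of a feasible schedule. Approximation ratios refer to the length unless stated otherwise. The objective in~\cite{TPMS08} is the last displacement $\max_i x_i$, which has the same optimal schedules when all $L_i$ are equal. Our hardness results hold for both objectives. Our algorithms are for the length only.

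Rounding all displacements down preserves feasibility. Indeed, for integer $t$ and small enough $\eta>0$ we have $f_i(t-\lfloor x_i\rfloor)=f_i(t+1-\eta-x_i)$ for every $i$. We may thus use rational displacements in the algorithms and assume integer ones in the reductions.

\subsection{Slack and levels}

For the rest of Section~\ref{sec:monotone} all streams are monotone. We equip each schedule with a linear order $\prec$ of the streams by displacement, with ties broken in some fixed way. The \emph{interference} at stream $j$ and the \emph{slack} of $j$ are
\[
I(j)=\sum_{i\prec j}f_i(x_j-x_i),\qquad c_j=B-f_j(0)+1 .
\]
The total rate can rise only when a stream starts. Hence a schedule is feasible if and only if $I(j)<c_j$ for all $j$.

It is enough to meet these constraints up to a constant factor. The argument is the one used for signal strengthening in wireless scheduling~\cite{HW09}.

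\begin{lemma}
\label{lem:split}
Let $q$ be a positive integer. From a schedule of length $T$ with $I(j)<qc_j$ for all $j$, we can compute a feasible schedule of length at most $qT$.
\end{lemma}
\begin{proof}
Distribute the streams among $q$ classes, in the order $\prec$. Put $j$ in the class whose current members contribute least to $I(j)$. This contribution is at most $I(j)/q<c_j$, so every class is feasible on its own. Transmit the classes one after another.
\end{proof}

The \emph{level} of stream $j$ is the power of two $a_j$ with $c_j\le a_j<2c_j$. In a feasible schedule $I(j)<a_j$. We measure the demand of stream $i$ against a level $b$, up to age $R$, by
\[
A_i(b,R)=\frac1b\int_0^R\min\{f_i(t),b\}\,dt .
\]
The \emph{list rule with threshold $b$} starts the first stream of a list immediately. It starts each further stream at the earliest time, not before the previous start, at which the total rate of the preceding streams is below $b$.

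\begin{lemma}
\label{lem:area}
\begin{enumerate}
\item[(a)] If $J$ is a set of streams of level $b$ in a feasible schedule, then for all $t$ we have $\sum_{i\in J}\min\{f_i(t-x_i),b\}\le 2b$.
\item[(b)] Under the list rule with threshold $b$, the time from the first start to the last is at most $\sum_i A_i(b,\infty)$, where the sum omits the last stream.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If no stream of $J$ has started by time $t$, the sum is zero. Otherwise let $j$ be the last one that has. It contributes at most $b$, and by monotonicity the others contribute at most $I(j)<b$.

(b) At every moment at which the rule waits, the streams already started have total rate at least $b$. Their total is still at least $b$ after each rate is capped at $b$. Integrating over the waiting time gives the bound.
\end{proof}

These facts already settle the case of few levels.

\begin{theorem}
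\label{thm:levels}
For monotone streams with $\lambda$ distinct levels, a feasible schedule of length at most $6\lambda\cdot\OPT$ can be found in polynomial time. Moreover, $\lambda\le\log(B+1)+2$.
\end{theorem}
\begin{proof}
Consider the streams of one level $b$. Integrating Lemma~\ref{lem:area}(a) over an optimal schedule gives $\sum_iA_i(b,\infty)\le2\,\OPT$. The list rule with threshold $b$ therefore produces a schedule of length at most $3\,\OPT$ with $I(j)<b<2c_j$. Apply Lemma~\ref{lem:split} with $q=2$, and transmit the levels one after another. The bound on $\lambda$ follows from $1\le c_j\le B+1$.
\end{proof}

\subsection{Trains}

In general there may be $m$ distinct levels, and then they have to share time. A stream of high level can start while many others are running, whereas a stream of low level must wait for them to fade. We will build the schedule from runs that climb through the levels, each followed by a pause.

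Let $\kappa=\lceil\log m\rceil$. Divide the streams into $\kappa$ \emph{groups} according to $\log a_i \bmod\kappa$. Two distinct levels in one group differ by a factor of at least $m$. The groups will be scheduled separately.

\begin{definition}
Let $r$ be a power of two, possibly with negative exponent, such that $1/(2m)\le r\le\sum_iL_i$. A \emph{train of width $r$} is a sequence of phases $h=1,\dots,p$ with levels $b_1<\dots<b_p$. Phase $h$ has a nonempty set $J_h$ of streams of level $b_h$, a \emph{closing stream} $\ell_h\in J_h$, and a duration $R_h$ that is a positive multiple of $r/m$. We require:
\begin{enumerate}
\item[(T1)] $R_1+\dots+R_p\le 2r$;
\item[(T2)] for each $h$, every $i\in J_h\setminus\{\ell_h\}$ has $f_i(R_h)<b_h$, and $\sum_{i\in J_h\setminus\{\ell_h\}}A_i(b_h,R_h)\le4R_h$;
\item[(T3)] $f_{\ell_h}(R_h)<b_{h+1}$ for each $h<p$;
\item[(T4)] $f_i(2r)\le b_1/m$ for every stream $i$ of the train.
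\end{enumerate}
We call $b_1$ the \emph{floor} of the train.
\end{definition}

We need three properties of trains. Their widths pay for their transmission, every subset of a group splits into trains of small total width, and a largest train can be computed.

\begin{lemma}
\label{lem:run}
Given disjoint trains of total width $W$, a feasible schedule of their streams of length at most $24(12W+\max_iL_i)$ can be computed in polynomial time.
\end{lemma}
\begin{proof}
Sort the trains by non-decreasing floor. Give them consecutive time intervals, of length $12r$ for a train of width $r$. From the beginning of a train's interval, give its phases consecutive intervals of length $5R_h$. By (T1) these take at most $10r$.

In phase $h$, apply the list rule with threshold $b_h$ to $J_h$, with $\ell_h$ last. For the purposes of the rule only, cut every stream off at age $R_h$. By Lemma~\ref{lem:area}(b) and (T2), all streams of the phase start within its first $4R_h$ time units. The whole schedule has length at most $12W+\max_iL_i$.

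For $i\in J_h\setminus\{\ell_h\}$ and $0\le t<R_h$ we have $\min\{f_i(t),b_h\}\ge f_i(R_h)$. Thus (T2) gives
\begin{equation}
\label{eq:tail}
\sum_{i\in J_h\setminus\{\ell_h\}}f_i(R_h)\le\frac{b_h}{R_h}\sum_{i\in J_h\setminus\{\ell_h\}}A_i(b_h,R_h)\le4b_h .
\end{equation}
Now let $j$ be a stream in phase $h$ of some train. Its interference has three sources.
\begin{itemize}
\item \emph{The same phase.} Streams of age below $R_h$ contribute less than $b_h$, by the list rule. The others contribute at most $4b_h$, by~\eqref{eq:tail}.
\item \emph{Earlier phases of the same train.} The streams of phase $g<h$ have age at least $R_g$. By~\eqref{eq:tail} and (T3) they contribute at most $4b_g+b_{g+1}$. Since the levels are distinct powers of two, the sum over $g<h$ is at most $6b_h$.
\item \emph{Earlier trains.} A stream of an earlier train of width $r'$ has age at least $2r'$, and the floor of that train is at most $b_h$. By (T4) the stream contributes at most $b_h/m$. All such streams together contribute at most $b_h$.
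\end{itemize}
Hence $I(j)<12b_h<24c_j$, and Lemma~\ref{lem:split} applies with $q=24$.
\end{proof}

\begin{lemma}
\label{lem:cover}
Every subset $U$ of a group can be partitioned into trains of total width at most $2(\log m+3)\,\OPT$.
\end{lemma}
\begin{proof}
Write $T=\OPT$ and restrict an optimal schedule to $U$. The \emph{blocker} of $i\in U$ is the first stream $j\succ i$ of $U$ with $a_j<a_i$. Put $d(i)=x_j-x_i$ if the blocker exists, and $d(i)=T$ otherwise. Since $U$ lies in one group, the blocker $j$ satisfies
\begin{equation}
\label{eq:blocker}
I(j)<a_j\le a_i/m .
\end{equation}

First suppose that $d(i)<T/m$. Let $r$ be the power of two with $T/m\le r<2T/m$. By~\eqref{eq:blocker}, $f_i(2r)\le f_i(d(i))<a_i/m$. So $i$ alone, in a phase of duration $r/m$, is a train of width $r$. These trains have total width at most $2T$.

Assign each remaining stream $i$ to the pair $(r,u)$, where $r$ is the power of two with $r\le d(i)<2r$ and $u=\lfloor x_i/r\rfloor$. As $T/(2m)<r\le T$, there are at most $\log m+2$ values of $r$. For each of them there are at most $\lceil T/r\rceil\le2T/r$ values of $u$. It therefore suffices to show that the set $J$ of streams assigned to one pair $(r,u)$, if nonempty, forms a train of width $r$.

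The levels in $J$ are non-decreasing along $\prec$. Indeed, if $i\prec i'$ in $J$ and $a_{i'}<a_i$, then $d(i)\le x_{i'}-x_i<r$, a contradiction. Let $b_1<\dots<b_p$ be these levels and $J_h$ the streams of $J$ of level $b_h$. Let $\ell_h$ be the last stream of $J_h$ and $y_h$ the displacement of its first stream, and put $y_{p+1}=x_{\ell_p}$. Let $R_h$ be the least multiple of $r/m$ that exceeds $y_{h+1}-y_h$. We check the four conditions.

(T1) The sum of the $R_h$ is at most $(y_{p+1}-y_1)+pr/m\le2r$.

(T2) All streams of $J_h$ start in $[y_h,y_{h+1}]$. For $i\in J_h\setminus\{\ell_h\}$ this gives
\[
f_i(R_h)\le f_i(x_{\ell_h}-x_i)\le I(\ell_h)<b_h .
\]
Also, $[x_i,x_i+R_h)\subseteq[y_h,y_h+2R_h)$ for every $i\in J_h$. Integrating Lemma~\ref{lem:area}(a) over the latter interval gives $\sum_{i\in J_h}A_i(b_h,R_h)\le4R_h$.

(T3) If $j$ is the first stream of $J_{h+1}$, then $f_{\ell_h}(R_h)\le f_{\ell_h}(x_j-x_{\ell_h})\le I(j)<b_{h+1}$.

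(T4) Let $i_1$ be the first stream of $J$. If it has no blocker, then $2r>T$, and $f_i(2r)=0$ for all $i$. Otherwise its blocker $j$ has $x_{i_1}+r\le x_j<x_{i_1}+2r$. Every $i\in J$ then has $0<x_j-x_i<2r$, and~\eqref{eq:blocker} gives $f_i(2r)\le I(j)<b_1/m$.
\end{proof}

\begin{lemma}
\label{lem:dp}
Given a set $U$ of streams, a width $r$ and a floor $b_1$, we can find in polynomial time a train with these parameters that has the largest number of streams, all from $U$, or report that none exists.
\end{lemma}
\begin{proof}
Discard the streams that violate (T4). Consider a level $b$, a next level $b'>b$, and a duration $R\in\{r/m,2r/m,\dots,2r\}$. We allow $b'=\infty$, to represent a last phase. A largest phase satisfying (T2) and (T3) for $(b,b',R)$ is found as follows. Try every closing stream $\ell$ of level $b$ with $f_\ell(R)<b'$. Add the other streams of level $b$ with $f_i(R)<b$, in increasing order of $A_i(b,R)$, as long as the sum of these values is at most $4R$.

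Form an acyclic graph on the pairs $(b,s)$, where $b$ is a level occurring in $U$ or $\infty$, and $s\in\{0,\dots,2m\}$. Whenever a phase exists for $(b,b',R)$ and $s+Rm/r\le 2m$, add an arc from $(b,s)$ to $(b',s+Rm/r)$. Its weight is the size of a largest such phase. Different arcs of a path use streams of different levels, so no stream is counted twice. The bound on $s$ expresses (T1). A heaviest path from $(b_1,0)$ to a vertex $(\infty,s)$ is therefore a largest train.
\end{proof}

\subsection{An algorithm whose ratio is independent of the bandwidth}

The algorithm covers each group by trains, using the greedy rule for weighted set cover~\cite{Chv79}.

\begin{enumerate}
\item Compute the levels and divide the streams into $\kappa$ groups. Perform Steps 2--4 for each group, starting with $U$ equal to the group.
\item For every width and every floor occurring in $U$, find a largest train within $U$.
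\item Among these trains select one with the least width per stream, and remove its streams from $U$. If $U$ is not empty, return to Step 2.
\item Schedule the selected trains by Lemma~\ref{lem:run}.
\item Transmit the schedules of the groups one after another.
\end{enumerate}

\begin{theorem}
\label{thm:monotone}
For $m$ streams with no rate increase, the algorithm runs in time polynomial in the binary input size and returns a feasible schedule of length $O(\log^3m)\cdot\OPT$.
\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:run}. Let $W_0=2(\log m+3)\,\OPT$. By Lemma~\ref{lem:cover}, in each iteration some train within $U$ has width at most $W_0/|U|$ per stream. By Lemma~\ref{lem:dp}, so does the selected train. The trains selected for one group thus have total width at most
\[
W_0\Bigl(1+\frac12+\dots+\frac1m\Bigr)=O(\log^2m)\cdot\OPT .
\]
Since $\max_iL_i\le\OPT$, Step 4 gives a schedule of length $O(\log^2m)\cdot\OPT$ for each of the $\lceil\log m\rceil$ groups.

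There are at most $m$ iterations in total. Each examines at most $m$ floors and $O(\log(m\sum_iL_i))$ widths, so the running time is polynomial.
\end{proof}

Reversing time preserves feasibility and length. Theorem~\ref{thm:monotone} therefore also applies when all envelopes are non-decreasing, that is, to the makespan of jobs with arbitrary, different growth profiles.

\section{Scheduling streams with few rate increases}
\label{sec:hardness}

Both reductions follow the plan of~\cite{TPMS08}. Each vertex of a graph becomes a stream, and streams that start close together are forced to form a color class. We first isolate what this plan requires. We write $\chi(G)$ for the chromatic number of $G$.

\begin{definition}
A family of streams, one for each vertex of $G$, \emph{represents $G$ at scale $M$} if all lengths $L_i$ lie between $M$ and $3M$, and:
\begin{enumerate}
\item[(R1)] the streams of any independent set are feasible at a common displacement;
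\item[(R2)] the streams of two adjacent vertices are infeasible at any integer displacements that differ by less than $M$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:color}
Suppose that a family represents $G$. From a feasible schedule that is within a factor $\rho$ of optimal, in length or in last displacement, we can compute a proper coloring of $G$ with at most $3\rho\chi(G)$ colors.
\end{lemma}
\begin{proof}
Write $\chi=\chi(G)$. By (R1) we can start the classes of an optimal coloring at times $0,3M,6M,\dots$. This gives length at most $3M\chi$ and last displacement $3M(\chi-1)$.

Round the given displacements down, and give vertex $i$ the color $\lfloor x_i/M\rfloor$. The coloring is proper by (R2), and it has at most $1+\max_ix_i/M$ colors. This number is at most the length divided by $M$, which proves the claim for the length. For the last displacement, the number is at most $1+3\rho(\chi-1)\le3\rho\chi$.
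\end{proof}

\subsection{Streams with one rate increase are inapproximable within $m^{1-\epsilon}$}

The idea is to let all streams descend the same steep staircase, with one step for each vertex. On its own step a stream has a spike. The spike leaves room for that step of all the other streams, but not for a single copy of the step before it. This aligns the streams. To create an edge we raise a step to the height of the previous one, which introduces no rate increase.

Let $G$ have vertices $1,\dots,m$, and let $B=m^{m+1}$. Stream $i$ consists of $2m$ unit time slots. The first $m$ slots have height $m^m$. For $j=1,\dots,m$, slot $m+j$ is called \emph{step $j$} and has height
\[
\begin{cases}
B-m^{m-j+1}+1&\text{if $j=i$ (the spike)},\\
m^{m-j+1}&\text{if $j$ is adjacent to $i$},\\
m^{m-j}&\text{otherwise}.
\end{cases}
\]

For example, take the graph used in~\cite{TPMS08}, a star with center $v_4$ and leaves $v_1,v_2,v_3$. Then $B=1024$ and the streams are
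\[
\begin{array}{c}v_1\\v_2\\v_3\\v_4\end{array}
\left(\begin{array}{rrrr|rrrr}
256&256&256&256&\mathbf{769}&16&4&4\\
256&256&256&256&64&\mathbf{961}&4&4\\
256&256&256&256&64&16&\mathbf{1009}&4\\
256&256&256&256&256&64&16&\mathbf{1021}
\end{array}\right).
\]
The first three rows fit together, with largest column sum $1017$. Rows $v_1$ and $v_4$ do not, since $769+256=1025$. If $v_2$ starts one slot after $v_1$, the same overflow occurs.

\begin{lemma}
\label{lem:stairs}
Each of these streams has exactly one rate increase, and the family represents $G$ at scale $m$.
\end{lemma}
\begin{proof}
Unless it is the spike, step $j$ has height between $m^{m-j}$ and $m^{m-j+1}$. So the heights are non-increasing when the spike is omitted. The spike is higher than $m^m$, since $B\ge2m^m$, and it is the only increase. It also follows that, in every stream, all slots before step $j$ have height at least $m^{m-j+1}$.

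(R1) Start the streams of an independent set together. A slot with no spike carries at most $m\cdot m^m=B$. If $j$ is in the set, then step $j$ carries at most
\[
B-m^{m-j+1}+1+(m-1)m^{m-j}=B+1-m^{m-j}\le B .
\]

(R2) Let $i$ and $j$ be adjacent, named so that $0\le x_i-x_j<m$. If $x_i=x_j$, the spike of $j$ meets step $j$ of stream $i$, which has height $m^{m-j+1}$. Otherwise it meets slot $m+j-(x_i-x_j)$ of stream $i$. This slot exists and precedes step $j$, so its height is at least $m^{m-j+1}$. In both cases the total is at least $B+1$.
\end{proof}

The case $x_i\ne x_j$ did not use adjacency. These streams are thus self-aligning: any two of them must start simultaneously or at least $m$ slots apart.

\begin{theorem}
\label{thm:one}
For every $0<\epsilon<1$, it is NP-hard to approximate m-SS within $m^{1-\epsilon}$, in length or in last displacement, when $B$ is written in binary. This holds even if all streams have length $2m$ and exactly one rate increase.
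\end{theorem}
\begin{proof}
All heights have $O(m\log m)$ bits, so the construction takes polynomial time. By Lemmas~\ref{lem:color} and~\ref{lem:stairs}, such an algorithm approximates $\chi(G)$ within $3m^{1-\epsilon}$, which is at most $m^{1-\epsilon/2}$ for large $m$. Zuckerman~\cite{Zuc07} proved that, for every $\delta>0$, approximating the chromatic number of an $m$-vertex graph within $m^{1-\delta}$ is NP-hard.
\end{proof}

Sending the streams one after another takes $\sum_iL_i\le m\cdot\OPT$. For the length, the exponent in Theorem~\ref{thm:one} is therefore optimal.

\subsection{Streams with eleven peaks are inapproximable within any constant}

We now bound the number of peaks and use only polynomially large numbers. An instance of this kind has $O(m\log m)$ bits, too few to describe an arbitrary graph on $m$ vertices. We use the following smaller class of graphs.

\begin{definition}
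In a \emph{two-question graph}, each vertex carries two distinct \emph{questions} and one \emph{answer} to each. Two vertices are adjacent exactly when they give different answers to a common question.
\end{definition}

Let $G$ be such a graph, with vertices $0,\dots,m-1$ and with $Q\le2m$ questions in total. For each question, number the answers given to it by distinct integers from $\{1,\dots,m\}$. Set $B=m$.

A \emph{cell} is a run of $3m$ unit slots, numbered $0,\dots,3m-1$. Stream $i$ \emph{marks} a cell by having height $B$ in slot $m+i$ and height $0$ in the other slots. Marks of different streams lie in different slots, all in the middle third of the cell. A \emph{block} is a run of $m+1$ cells, numbered $0,\dots,m$. Let $M=3m(m+1)Q=O(m^3)$. Stream $i$ consists of three consecutive parts.

\begin{enumerate}
\item A plateau of height $1$ and length $M$.
\item One \emph{aligning cell}, which the stream marks.
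\item One block for each question, in an order common to all streams. If $i$ gives answer $\alpha$ to the question, the stream has height $1$ on cells $0,\dots,\alpha-1$ of the block and marks cell $\alpha$. Elsewhere it has height $0$.
\end{enumerate}

We end the stream at its last mark. Its peaks then have the heights
\[
1,\ 0,\ B,\ 0,\ 1,\ 0,\ B,\ 0,\ 1,\ 0,\ B .
\]
There are eleven peaks and five rate increases. Only the lengths of the peaks depend on $i$.

\begin{lemma}
\label{lem:eleven}
This family represents $G$ at scale $M$.
\end{lemma}
\begin{proof}
The lengths lie between $M$ and $2M+3m\le3M$.

(R1) Start the streams of an independent set together. No two marks coincide. A mark of $j$ can meet height $1$ in stream $i$ only if $i$ gives a larger answer than $j$ to a common question, and independence excludes this. A slot with no mark carries at most $m=B$.

(R2) Let $i$ and $j$ be adjacent, and let $d=|x_i-x_j|<M$. Suppose first that $d\ge2m$, and that $j$ starts first. The aligning mark of $j$ begins at time $x_j+M+m+j$. Stream $i$ then has age $M+m+j-d$, which lies in $[0,M)$. So the mark meets the plateau of $i$, and the total is $B+1$.

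The same computation applies whenever $d>m+j$. In the remaining case $d\le m+j$, still with $x_j\le x_i$, consider a question that the two vertices answer differently.
\begin{itemize}
\item If $j$ has the smaller answer $\alpha$, its mark meets slot $m+j-d$ of cell $\alpha$ in stream $i$. This slot has height $1$.
\item If $i$ has the smaller answer $\alpha$, its mark lies $m+i+d$ slots after the beginning of cell $\alpha$ in stream $j$. If $m+i+d<3m$, it meets height $1$ there.
\end{itemize}
This leaves only displacements with $2m-i\le d\le m+j$. To exclude them we fix the end of the plateau as follows: \emph{in every stream, the plateau is extended over the first third of the aligning cell}. This changes neither the sequence of peak heights nor the proof of (R1), since no mark lies in that third. The aligning mark of $j$ now meets height $1$ in stream $i$ whenever $j<d<M$. If instead $d\le j<m$, then $m+i+d<3m$, and one of the two cases above applies.
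\end{proof}

From now on the family includes this extension of the plateau. It remains to show that two-question graphs are hard to color. The following lemma is proved in the Appendix.

\begin{lemma}
\label{lem:gap}
There is a constant $c>0$ with the following property. Given a 3SAT formula of size $n\ge2$ and an integer $k\ge1$, we can construct in time $n^{O(k)}$ a two-question graph $G$, together with its questions and answers, such that $\chi(G)\le6^k$ if the formula is satisfiable, and $\chi(G)\ge2^{ck}6^k$ otherwise.
\end{lemma}

\begin{theorem}
\label{thm:eleven}
Consider m-SS with $B=m$ and with streams of length $O(m^3)$ that have eleven peaks, five rate increases, and heights in $\{0,1,B\}$. The following hold for both the length and the last displacement.
\begin{enumerate}
\item[(a)] Approximation within any constant factor is NP-hard.
\item[(b)] For every $0<\epsilon<1$, there is no polynomial-time $2^{(\log m)^{1-\epsilon}}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$.
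\end{enumerate}
\end{theorem}
\begin{proof}
Apply the construction to the graph of Lemma~\ref{lem:gap}, which has $m\le n^{O(k)}$ vertices. By Lemmas~\ref{lem:color} and~\ref{lem:eleven}, a $\rho$-approximation decides satisfiability in time $n^{O(k)}$ whenever $3\rho<2^{ck}$.

For (a), take $k$ to be a large enough constant. For (b), take $k=\lceil(\log n)^{1/\epsilon}\rceil$. Then $\log m=O(k\log n)=O(k^{1+\epsilon})$, so $\log\rho=O(k^{1-\epsilon^2})=o(k)$. Hence $3\rho<2^{ck}$ for large $n$, and the running time is quasi-polynomial.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We asked whether few rate increases make smoothed VBR streams easier to schedule. With the bandwidth written in binary, the total length can be approximated within $O(\log^3m)$ when there are no increases, while a single increase makes the factor $m^{1-\epsilon}$ NP-hard to achieve. Bounding the number of peaks by eleven and the bandwidth by $m$ does not restore a constant factor.

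Several cases remain open. We do not know whether monotone streams admit a constant factor. For polynomially bounded $B$, Theorem~\ref{thm:levels} gives $O(\log m)$ with no increase, and Theorem~\ref{thm:eleven}(b) conditionally excludes polylogarithmic factors with five. Our results do not decide the cases of one to four increases. They also leave open unimodal envelopes, in which all the increases precede all the decreases.

\appendix
\section*{APPENDIX}

\subsection*{Two-Question Graphs}

We prove Lemma~\ref{lem:gap} by combining known ideas. The graph is the consistency graph~\cite{FGLSS96} of a two-prover game. Its small coloring comes from permuting colors, as in the zero-knowledge proof for 3-colorability~\cite{GMW91}. The use of zero knowledge to bound a chromatic number follows Feige and Kilian~\cite{FK98}. We need two published results.

\begin{itemize}
\item \emph{Gap 3-coloring}~\cite{Pet94}. There are a constant $\gamma>0$ and a polynomial-time map from 3SAT formulas to graphs $H=(V,E)$ with the following property. A satisfiable formula gives a 3-colorable graph. For an unsatisfiable formula, every assignment of three colors to $V$ leaves at least $\gamma|E|$ edges monochromatic.
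\item \emph{Parallel repetition}~\cite{Raz98}. For all $\delta>0$ and $s$ there is $c>0$ with the following property. If a two-prover one-round game has value at most $1-\delta$ and at most $s$ possible answers per prover, then its $k$-fold parallel repetition has value at most $2^{-ck}$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Map the formula to $H$ and consider the following game. The verifier picks a uniformly random edge $e$ and a uniformly random endpoint $v$ of $e$. The first prover receives $e$ and returns one of the six proper 3-colorings of its two endpoints. The second prover receives $v$ and returns a color. They win if they agree on $v$.

The vertices of $G$ are the sequences $(e_t,v_t,\alpha_t)_{t=1}^k$ in which $e_t\in E$, $v_t$ is an endpoint of $e_t$, and $\alpha_t$ is a proper 3-coloring of the endpoints of $e_t$. There are $6^k(2|E|)^k$ of them, so $G$ can be built in time $n^{O(k)}$. Such a vertex answers the question $(e_1,\dots,e_k)$ by $(\alpha_1,\dots,\alpha_k)$, and the question $(v_1,\dots,v_k)$ by $(\alpha_1(v_1),\dots,\alpha_k(v_k))$.

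Suppose that the formula is satisfiable, and let $\phi$ be a proper 3-coloring of $H$. For permutations $\pi_1,\dots,\pi_k$ of the three colors, take the vertices of $G$ in which every $\alpha_t$ is the restriction of $\pi_t\circ\phi$ to $e_t$. Within this set each answer is determined by its question, so the set is independent. Any ordered pair of distinct colors can be mapped to any other by a permutation. These $6^k$ sets therefore cover $G$, and $\chi(G)\le6^k$.

Suppose that the formula is unsatisfiable. A strategy of the second prover assigns colors to $V$. On a monochromatic edge the first prover disagrees with it at one endpoint at least. So the game has value at most $1-\gamma/2$, and its $k$-fold repetition has value at most $2^{-ck}$ for an absolute constant $c>0$.

An independent set $S$ of $G$ gives at most one answer to each question. These answers extend to a pair of strategies for the repeated game. Each vertex of $S$ gives a choice $(e_t,v_t)_{t=1}^k$ of the verifier on which the strategies win, and distinct vertices of $S$ give distinct choices. Hence $|S|\le2^{-ck}(2|E|)^k$. Dividing the number of vertices by this bound gives $\chi(G)\ge2^{ck}6^k$.
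\end{proof}

\end{document}
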